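\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{application}[definition]{Application}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Optimal rates for Fej\'er monotone methods:\\ H\"older regularity and the critical exponent three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kohlenbach and Pinto extended the construction of rates of convergence from moduli of regularity to locally relativized Fej\'er monotone sequences. We determine how much speed is lost if one insists on ordinary Fej\'er monotonicity. We consider deterministic methods with unlimited memory which evaluate a nonexpansive self-map $T$ of an infinite dimensional Hilbert space only at their iterates, and which are Fej\'er monotone for every such $T$. For each modulus $\eps/\kappa(\eps)$, with $\kappa\ge2$ nonincreasing, we bound their optimal worst-case rate from below and from above in terms of one explicit function. Under a H\"older error bound with exponent $\gamma>1$ the two bounds match: to get $\eps$-close to a fixed point takes of the order of $\eps^{-8(\gamma-1)/(7-\gamma)}$ steps if $\gamma\le3$, and of $\eps^{-2(\gamma-1)}$ steps if $\gamma\ge3$. Thus the Krasnoselski-Mann iteration has the optimal order among these methods exactly when $\gamma\ge3$. For every $\gamma>1$ all of them are polynomially slower than a method which is Fej\'er monotone in the relativized sense.
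\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space and $T:X\to X$ a nonexpansive map with a nonempty set $F$ of fixed points. Most classical methods for approximating a point of $F$ produce a sequence $(x_n)$ which is Fej\'er monotone w.r.t.\ $F$, i.e.
\[
\forall p\in F\ \forall n\in\N\ \left(\|x_{n+1}-p\|\le\|x_n-p\|\right).
\]
By a theorem of Kohlenbach, L\'opez-Acedo and Nicolae \cite[Theorem~4.1]{KLN}, such a sequence has an explicit rate of convergence once one has a modulus of regularity and a bound on the search for approximate fixed points. The standard example of a modulus comes from a H\"older error bound
\[
\dist(x,F)^\gamma\le a\,\|x-Tx\|\qquad(\gamma>1).
\]
Under this bound the Krasnoselski-Mann iteration reaches accuracy $\eps$ in $O(\eps^{-2(\gamma-1)})$ steps, see Borwein, Li and Tam \cite{BLT}.\\

In order to cover the analysis of Dykstra's algorithm in \cite{Pinto}, Kohlenbach and Pinto \cite{KP} introduced locally $S$-relativized Fej\'er monotonicity. Here the Fej\'er inequality is required only approximately, and only from indices which have a property $S$ and at which the sequence is close to $p$. They showed that the construction of rates extends to this notion \cite[Theorem~3.4]{KP}, and that for many iterations a modulus of regularity is necessary for a common rate \cite[Proposition~3.9]{KP}. For the \emph{existence} of rates the two notions thus behave alike. We ask how good the rates can be for a given modulus, and whether a suitably chosen Fej\'er monotone method can always do as well as a relativized one.\\

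Without a monotonicity requirement the situation is well understood. Halpern's iteration has residuals $O(1/n)$ \cite{Lieder}. This is optimal for deterministic methods by Park and Ryu \cite{PR}; see \cite{JSY,JR} for recent versions concerning Anderson acceleration and higher order methods. Restarting the iteration takes advantage of growth conditions \cite{Dia,PR}, and \cite{BGBS} gives rates for Halpern-type projection methods under H\"older error bounds. These lower bounds hold for Halpern's iteration as well, and so they cannot detect a cost of Fej\'er monotonicity.\\

In this paper we determine that cost. Our methods are deterministic and evaluate $T$ only at their iterates, but are otherwise arbitrary. A method counts as Fej\'er monotone if it is so for every nonexpansive $T$, and $X$ is infinite dimensional. For a modulus $\eps/\kappa(\eps)$ with $\kappa\ge2$ nonincreasing, we prove a lower bound (Theorem~\ref{lower}) and an upper bound (Theorem~\ref{upper}) in terms of
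\begin{equation}\label{N}
N(\eps):=\inf_{0<t\le\eps}\max\left\{\kappa(t)^{4/3},\ (t/\eps)^4\kappa(t)^2\right\}.
\end{equation}
Note that $N(\eps)$ can depend on the modulus at scales far below $\eps$. In the H\"older case the optimal worst-case number of steps has the exact order $\eps^{-e}$, where $e$ is as follows (Application~\ref{holder}):
\[
\begin{array}{l|c|c}
 & 1<\gamma\le3 & \gamma\ge3\\ \hline
\text{Krasnoselski-Mann iterations} & 2(\gamma-1) & 2(\gamma-1)\\
\text{Fej\'er monotone methods} & 8(\gamma-1)/(7-\gamma) & 2(\gamma-1)\\
\text{relativized Fej\'er monotone methods} & \gamma-1 & \gamma-1
\end{array}
\]
Our contribution is the middle row; the other two follow from known arguments.

The lower bound comes from a nonlinear map on $L^2(\R)$ along which every Fej\'er monotone method has to follow a travelling wave. Orbits that slide along a curve on the unit sphere go back to the counterexamples to strong convergence of Genel and Lindenstrauss \cite{GL} and Hundal \cite{Hundal}, and a curve with Gaussian correlations is used by Bauschke and Tung \cite{BT}. Those examples treat particular iterations, whereas ours has to work for all methods and to have a prescribed modulus. The exponent $3$ is that of Nash's inequality \cite{Nash} on the line.

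\section{Fej\'er monotone methods and moduli of regularity}

From now on $X$ is the separable infinite dimensional real Hilbert space, $T:X\to X$ is nonexpansive, $F:=\Fix T\neq\emptyset$ and $d(x):=\dist(x,F)$. We write $P_K$ for the metric projection onto a closed convex set $K$. The letters $c,C$ denote positive absolute constants which may change from one occurrence to the next.

\begin{definition}\label{method}
A method $\cM$ is a sequence of maps $\cM_n:X^{2n+2}\to X$. Given $T$ and $x_0$, it generates
\[
x_{n+1}:=\cM_n(x_0,Tx_0,\ldots,x_n,Tx_n).
\]
It is Fej\'er monotone if $(x_n)$ is Fej\'er monotone w.r.t.\ $\Fix T$ for every $x_0$ and every nonexpansive $T:X\to X$ with a fixed point.
\end{definition}

No continuity or computability is asked of the maps $\cM_n$. They may depend on the data $\kappa,b$ of the next definition.

\begin{definition}\label{class}
Let $b>0$ and let $\kappa:(0,\infty)\to[2,\infty)$ be nonincreasing. We write $(T,x_0)\in\cR(\kappa,b)$ if there is a $z\in F$ with $\|x_0-z\|\le b$ and
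\[
\forall\eps>0\ \forall x\in\overline B(z,b)\ \left(\|x-Tx\|<\frac{\eps}{\kappa(\eps)}\to d(x)<\eps\right).
\]
The rate $\Psi_\cM(\eps)$ of $\cM$ on $\cR(\kappa,b)$ is the least $n$ such that $d(x_m)\le\eps$ for all $m\ge n$ and all $(T,x_0)\in\cR(\kappa,b)$. It is $\infty$ if there is no such $n$.
\end{definition}

\begin{remark}\rm
The condition says that $\eps/\kappa(\eps)$ is a modulus of regularity for $x\mapsto\|x-Tx\|$ in the sense of \cite[Definition~3.1]{KLN}. Equivalently, $\|x-Tx\|\ge d(x)/\kappa(d(x))$ on $\overline B(z,b)\setminus F$. A Fej\'er monotone sequence satisfies $\|x_{n+l}-x_n\|\le2d(x_n)$. So for a Fej\'er monotone method with finite rate, $\Psi_\cM(\eps/2)$ is a common rate of convergence to a fixed point.
\end{remark}

The evaluations at $x_0,\ldots,x_n$ confine $F$ to the polyhedron
\begin{equation}\label{K}
K(x_0,\ldots,x_n):=\{p\in X:\|Tx_i-p\|\le\|x_i-p\|\text{ for all }i\le n\}.
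\end{equation}
The description of Fej\'er monotone algorithms by such half-spaces is classical, see \cite{BC}. We need the following converse.

\begin{proposition}\label{farkas}
If $(x_n)$ is generated by a Fej\'er monotone method, then there are $c_{n,i}\ge0$ such that for all $n$
\[
x_{n+1}-x_n=\sum_{i\le n}c_{n,i}(Tx_i-x_i),\qquad
\|x_n\|^2-\|x_{n+1}\|^2\ge\sum_{i\le n}c_{n,i}\left(\|x_i\|^2-\|Tx_i\|^2\right).
\]
\end{proposition}

\begin{proof}
Let $p\in K(x_0,\ldots,x_n)$. The map given by $x_i\mapsto Tx_i$ $(i\le n)$ and $p\mapsto p$ is well defined and nonexpansive. By the Kirszbraun-Valentine theorem \cite{Val} it extends to a nonexpansive $T':X\to X$. The method generates the same $x_0,\ldots,x_{n+1}$ for $T'$, and so $\|x_{n+1}-p\|\le\|x_n-p\|$.

Hence the affine function $\ell(p):=\|x_n-p\|^2-\|x_{n+1}-p\|^2$ is nonnegative on the nonempty set on which all the affine functions $\ell_i(p):=\|x_i-p\|^2-\|Tx_i-p\|^2$ are nonnegative. By the affine form of Farkas' lemma, applied in the span of the finitely many vectors involved, $\ell-\sum_ic_{n,i}\ell_i$ is a nonnegative constant for suitable $c_{n,i}\ge0$. Now compare the linear parts and the values at $0$.
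\end{proof}

\section{A lower bound for Fej\'er monotone methods}

In this section $X=L^2(\R)$. We put $\hat x(\la):=\int e^{\la s}x(s)\,ds$, which for $\la=i\omega$ is understood as the Fourier-Plancherel transform. Let
\[
Y:=\left\{x\in X:\int e^{2s}|x(s)|\,ds<\infty\right\},\qquad \Gamma:=\{1\}\cup(2+i\R).
\]
For $x\in Y$ and $\la\in\Gamma$ the integral $\hat x(\la)$ converges absolutely. Our map is built from a profile $w$, an orthogonal operator $U$ and a convex set $Q$.\\

\noindent{\bf The profile.} Let
\[
w(s):=\frac{a_0}{\sqrt\pi}\int_s^\infty e^{s-r}e^{-r^2}dr,\qquad w_t:=w(\cdot-t),\qquad f_x(t):=\langle x,w_t\rangle,
\]
where $a_0>0$ is such that $\|w\|=1$. Then $0<w(s)\le C\min\{e^s,e^{-3s}\}$, and for $\re\la>-1$ the transform $\hat w(\la)$ equals $W(\la):=a_0e^{\la^2/4}/(1+\la)$.

The function $\varphi:=f_w$ is $a_0^2/2$ times the convolution of $e^{-|s|}$ with the standard normal density $g$. So $\varphi$ is even, $\varphi(0)=1$ and $0<\varphi(t)\le Ce^{-|t|}$. For $t\ge0$,
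\begin{equation}\label{slope}
-\varphi'(t)=\frac{a_0^2}2\int_0^\infty e^{-s}g(t-s)\left(1-e^{-2ts}\right)ds\ge c_0\,e^{-t}\min\{t,1\}
\end{equation}
with an absolute $c_0>0$, as one sees by integrating over $[t+1,t+2]$ only.

In the Fourier inversion formula for $w$ we move the line of integration across the pole of $W(-\la)$ at $\la=1$. This gives
\[
w(s)=a_0e^{1/4}e^s+\frac1{2\pi}\int_\R e^{\la s}W(-\la)\,d\omega\qquad(\la=2+i\omega).
\]
Let $\sigma$ be the complex measure on $\Gamma$ with mass $a_0e^{1/4}W(1)$ at $1$ and with density $W(\la)W(-\la)/2\pi$ w.r.t.\ $d\omega$ on $2+i\R$. By Fubini's theorem and the formula for $W$,
\begin{equation}\label{sigma}
f_x(t)=\int_\Gamma e^{-\la t}\,\frac{\hat x(\la)}{W(\la)}\,d\sigma\quad(x\in Y,\ t\in\R),\qquad
\int_\Gamma|\la|^4e^{|\la|^2/4}\,d|\sigma|<\infty.
\end{equation}
In particular $\varphi(t)=\int_\Gamma e^{-\la t}d\sigma$. From $\varphi(0)=1$, $\varphi'(0)=0$ and \eqref{slope} we get
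\begin{equation}\label{moments}
\int_\Gamma d\sigma=1,\qquad
\int_\Gamma\la\left(e^{-(\la-1)t}-1\right)d\sigma=-e^t\varphi'(t)\ge c_0\min\{t,1\}\quad(t\ge0).
\end{equation}

\noindent{\bf The operator.} Let $0<\delta\le1/4$ and
\[
\alpha(\la):=\delta\la-\frac{\delta^2}\la,\qquad \zeta:=\frac{\alpha}{1-\alpha/2},\qquad \xi(\la):=\frac{\zeta(\la)}{\zeta(1)}.
\]
The real rational function $1+\zeta=(2+\alpha)/(2-\alpha)$ has modulus $1$ on $i\R$. Hence $\widehat{Ux}:=(1+\zeta)\hat x$ defines an orthogonal operator $U$ on $X$. One should think of it as the translation by $\delta$, modified so that low frequencies also move.

The poles of $1+\zeta$ are $\la_\pm=(1\pm\sqrt{1+\delta^3})/\delta$, and $\la_-<0$, $\la_+>2$. By partial fractions, $U+Id$ is the convolution with a linear combination of $e^{-\la_+s}1_{s>0}$ and $e^{-\la_-s}1_{s<0}$. So $UY\subseteq Y$, and $\widehat{Ux}=(1+\zeta)\hat x$ also holds on $\Gamma$ for $x\in Y$.

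On $\Gamma$ we have $|1-\alpha/2|\ge3/4$ and $|\alpha|\le2\delta|\la|$, whence $|\zeta|\le3\delta|\la|$ and $|\zeta-\delta\la|\le4\delta^2|\la|^2$. Moreover $\zeta(1)\ge3\delta/4$. Therefore
\begin{equation}\label{xi}
|1+\zeta|\le4,\qquad|\xi|\le4|\la|,\qquad|\xi-\la|\le C\delta|\la|^2\qquad\text{on }\Gamma.
\end{equation}

\noindent{\bf The set.} Define the absolute constants
\[
\eta:=\frac{1-\varphi(1)}8>0,\qquad\Lambda:=\frac1{4\eta}\left(2\eta+\int_0^\infty\varphi\right).
\]
For $M\ge1$, to be fixed later, let
\[
\Theta_s(x):=\int_{-\infty}^s|f_x(r)|\,dr+\Lambda f_x(s),\qquad
Q:=\{x:\|x\|\le1\ \wedge\ \forall s\in\R\,(\Theta_s(x)\le M)\}.
\]
Each $\Theta_s$ is a supremum of continuous linear functionals. So $Q$ is closed and convex. It contains $0$ and is invariant under translations of the variable. Since $f_x(s)\to0$ as $s\to\infty$, every $x\in Q$ satisfies $\|f_x\|_{L^1}\le M$. Our map is
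\[
T:=UP_Q.
\]
It is nonexpansive and $T0=0$. The $L^1$-bound makes $T$ regular, as we show first. The term $\Lambda f_x(s)$ will then ensure that $P_Q$ has almost no effect ahead of a wave.

\begin{proposition}\label{regular}
There is a $c_M\in(0,1]$, depending only on $M$, such that
\[
\|x-Tx\|\ge c_M\max\left\{\delta^{3/2}\|x\|,\ \delta\|x\|^3\right\}\quad\text{if }\|x\|\le2,
\]
and $\|x-Tx\|\ge\|x\|/2$ if $\|x\|\ge2$. In particular $\Fix T=\{0\}$.
\end{proposition}

\begin{proof}
Put $y:=P_Qx$ and $e:=x-Tx=(x-y)+(y-Uy)$. We have $\|x\|\le\|e\|+\|y\|$ and $\|y\|\le1$. This gives the assertion for $\|x\|\ge2$. It also shows that $\|e\|\ge\|x\|/2$ or $\|y\|\ge\|x\|/2$. So it suffices to prove, for $y\ne0$, that
\begin{equation}\label{two}
\|e\|\ge\tfrac15\,\delta^{3/2}\|y\|\qquad\text{and}\qquad\|e\|\ge cM^{-2}\delta\|y\|^3.
\end{equation}

The average $y^+:=\int_0^\infty e^{-r}y(\cdot-\delta r)\,dr$ of translates of $y$ lies in $Q$. So $h:=y-y^+$ satisfies $\langle x-y,h\rangle\ge0$. Write $p:=\delta\omega$ and $q:=p+\delta^3/p$. At $\la=i\omega$ the transforms of $h$ and of $y-Uy$ are $\hat y$ times $-ip/(1-ip)$ and $-iq/(1-iq/2)$, respectively. The real part of the product of one multiplier with the conjugate of the other is
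\[
\frac{pq+p^2q^2/2}{(1+p^2)(1+q^2/4)}\ \ge\ \frac{p^2}{1+p^2}+\frac{\delta^3}{(1+p^2)(1+q^2/4)},
\]
because $pq=p^2+\delta^3$. Split $y=y_1+y_2$ orthogonally, where $y_1$ carries the frequencies with $|q|\le1$. At these frequencies also $|p|\le1$. By Plancherel's theorem,
\[
\|e\|\,\|h\|\ge\langle y-Uy,h\rangle\ge\|h\|^2+\tfrac25\delta^3\|y_1\|^2.
\]
Hence $\|h\|\le\|e\|$ and $\frac25\delta^3\|y_1\|^2\le\|e\|^2$. Since $0\in Q$, we also have $\langle x-y,y\rangle\ge0$, and so
\[
\|e\|\,\|y\|\ge\langle y-Uy,y\rangle=\tfrac12\|y-Uy\|^2\ge\tfrac25\|y_2\|^2.
\]
One of $\|y_1\|^2,\|y_2\|^2$ is at least $\|y\|^2/2$, and the first half of \eqref{two} follows.

For the second half we use the frequency splitting from the proof of Nash's inequality \cite{Nash}. The transform $\hat y(i\omega)W(-i\omega)$ of $f_y$ is bounded by $M$. So $|\hat y(i\omega)|\le CM$ for almost all $|\omega|\le1$. Thus, with an absolute $C'\ge1$,
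\[
\|y\|^2\le C'M^2r+\frac2{\delta^2r^2}\,\|h\|^2\qquad(0<r\le1).
\]
For $r:=\|y\|^2/(2C'M^2)$ this yields $\|e\|\ge\|h\|\ge\delta r\|y\|/2$.
\end{proof}

\begin{proposition}\label{local}
There is an absolute constant $M_0$ such that the following holds for all $M\ge M_0$. Assume that $\|x\|\le1$, $t\in\R$ and
\[
\forall s\ge0\ \left(|f_x(t+s)-\varphi(s)|\le\eta e^{-s}\right).
\]
Put $v:=x-P_Qx$ and $\theta:=(\|x\|^2-\|P_Qx\|^2)/M$. Then $v\in Y$ and
\[
|\hat v(\la)|\le C\theta\,|e^{\la t}W(\la)|\qquad(\la\in\Gamma),
\]
where $C$ does not depend on $M$.
\end{proposition}

\begin{proof}
By translation we may take $t=0$. Let $V$ be the set of all
\[
\nu=\int_{-\infty}^sh(r)w_r\,dr+\Lambda w_s,
\]
where $s\le1$ and $h$ is measurable, of bounded support and $|h|\le1$. By the bounds on $w$ and $\varphi$ and by $\hat w_r=e^{\la r}W$, each $\nu\in V$ satisfies
\begin{equation}\label{nu}
|\nu(r)|\le C\min\{1,e^{-3r}\}\ \text{a.e.},\qquad|f_\nu(s)|\le Ce^{-s}\ \ (s\ge0),\qquad|\hat\nu|\le C|W|\ \text{on }\Gamma.
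\end{equation}
These bounds pass to the closed convex hull $\overline V$ of $V\cup\{0\}$. For the first one, take a subsequence which converges almost everywhere. For the third, use the first and dominated convergence. In particular $\overline V\subseteq Y$.

We first project onto the larger set
\[
Q':=\{x':\forall\nu\in V\,(\langle x',\nu\rangle\le M)\}=\{x':\forall s\le1\,(\Theta_s(x')\le M)\}\supseteq Q.
\]
Let $y:=P_{Q'}x$, $v':=x-y$ and $\theta':=(\|x\|^2-\|y\|^2)/M\le1/M$. As $0\in Q'$, we have $\langle v',y\rangle\ge0$ and $\|y\|\le1$. If $v'\ne0$, then $M\theta'=\|v'\|^2+2\langle v',y\rangle>0$, and $\langle v',x'\rangle\le\langle v',y\rangle\le M\theta'$ for all $x'\in Q'$. The bipolar theorem then gives $v'\in\theta'\,\overline V$. This is trivially true for $v'=0$ as well.

By \eqref{nu}, for $M_0$ large enough we obtain $|f_y(s)-\varphi(s)|\le2\eta e^{-s}$ for $s\ge0$. Since $\varphi$ decreases on $[0,\infty)$, it follows for $s\ge1$ that
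\[
\Theta_s(y)-\Theta_0(y)\le\int_0^\infty\varphi+2\eta+\Lambda\left(\varphi(1)-1+4\eta\right)=0.
\]
Hence $y\in Q$, and so $y=P_Qx$, $v=v'$ and $\theta=\theta'$. The assertion follows from \eqref{nu}.
\end{proof}

\begin{proposition}\label{slow}
There is an absolute constant $M$ such that, for all $0<\delta\le1/4$, every sequence generated by a Fej\'er monotone method from $T$ and $x_0:=w$ satisfies
\[
\forall k\in\N\ \left(\|x_k\|\le\tfrac12\to k\ge c\,\delta^{-2}\right).
\]
\end{proposition}

\begin{proof}
Let $M\ge M_0$. We fix $M$ at the end of the proof, and no constant before that point depends on it. Take $c_{n,i}$ from Proposition~\ref{farkas} and put
\[
v_i:=x_i-P_Qx_i,\qquad\theta_i:=\left(\|x_i\|^2-\|Tx_i\|^2\right)/M\ge0.
\]
Note that $\|Tx_i\|=\|P_Qx_i\|$. We have
\begin{equation}\label{energy}
Tx_i-x_i=(U-Id)x_i-Uv_i,\qquad\|x_n\|\le1,\qquad\sum_n\sum_{i\le n}c_{n,i}\theta_i\le\frac1M.
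\end{equation}
We measure time by the position of the wave, which we define by
\[
t_0:=0,\qquad e^{t_{n+1}}:=e^{t_n}+\zeta(1)\sum_{i\le n}c_{n,i}e^{t_i}.
\]
If $t_{n+1}=t_n$, then $x_{n+1}=x_n$. So there is a path $x(t)$ with $x(t_n)=x_n$ which is an affine function of $e^t$ on each $[t_n,t_{n+1}]$. It satisfies $\|x(t)\|\le1$. For $t_n<t<t_{n+1}$ and $i\le n$ put
\[
\pi_i=\pi_i(t):=\frac{\zeta(1)c_{n,i}e^{t_i}}{e^{t_{n+1}}-e^{t_n}},\qquad D_i=D_i(t):=t-t_i.
\]
Then $\pi_i\ge0$, $\sum_i\pi_i=1$ and
\begin{equation}\label{path}
x'(t)=\frac1{\zeta(1)}\sum_i\pi_ie^{D_i}(Tx_i-x_i).
\end{equation}
Define the following continuous nondecreasing functions, extended by $0$ to $t<0$:
\begin{align*}
\rho(t)&:=\frac1{\zeta(1)}\int_0^t\sum_i\pi_i\theta_i, & B_1(t)&:=\int_0^t\sum_i\pi_i\min\{D_i,1\},\\
B_2(t)&:=\delta t+\rho(t)+\int_{t-1}^t\rho, & B&:=B_1+B_2.
\end{align*}
Since $(t_{n+1}-t_n)e^{t_i}\le e^{t_{n+1}}-e^{t_n}$ for $i\le n$, the increase of $\rho$ on $[t_n,t_{n+1}]$ is at most $\sum_ic_{n,i}\theta_i$. So \eqref{energy} gives
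\begin{equation}\label{B2}
B_2(t)\le\delta t+2/M.
\end{equation}
Whenever $x(t)\in Y$, we put $u(t)=u(t,\la):=e^{-\la t}\,\widehat{x(t)}(\la)/W(\la)$ for $\la\in\Gamma$. Then $u(0)=1$, and by \eqref{sigma}
\begin{equation}\label{front}
f_{x(t)}(t+s)-\varphi(s)=\int_\Gamma e^{-\la s}(u(t)-1)\,d\sigma.
\end{equation}

\noindent{\bf Claim 1:} There are absolute constants $C_1\ge1$ and $0<\beta\le1/(4C_1)$ such that the following holds as long as $B(t)\le\beta$. We have $x(t)\in Y$ and
\begin{equation}\label{lip}
|u(t)-u(t')|\le C_1|\la|^2e^{C_1|\la|^2B(t)}\left(B(t)-B(t')\right)\qquad(0\le t'\le t).
\end{equation}
Moreover, except at the points $t_n$,
\begin{equation}\label{split}
u'(t)=\la\sum_i\pi_i\left(e^{-(\la-1)D_i}-1\right)u(t_i)+\la\sum_i\pi_i\left(u(t_i)-u(t)\right)+E(t),
\end{equation}
where $|E(t)|\le C|\la|^2e^{C_1|\la|^2B(t)}B_2'(t)$.\\

\noindent{\bf Proof of claim:} We proceed by induction on $n$. The value of $C_1$ found below does not depend on $\beta$. Suppose that $B(t_n)\le\beta$ and that the claim holds on $[0,t_n]$, as it does for $n=0$. By \eqref{front}, \eqref{lip} and \eqref{sigma},
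\[
|f_{x_i}(t_i+s)-\varphi(s)|\le CC_1\beta e^{-s}\qquad(i\le n,\ s\ge0).
\]
So, for $\beta$ small enough, Proposition~\ref{local} applies to $x_i$ and $t_i$ for all $i\le n$. With \eqref{energy}, \eqref{path} and \eqref{xi} it shows that on all of $[0,t_{n+1}]$ we have $x(t)\in Y$ and
\begin{equation}\label{dde}
u'(t)=-\la u(t)+\xi\sum_i\pi_ie^{-(\la-1)D_i}u(t_i)+E_0(t),\qquad|E_0(t)|\le C\rho'(t).
\end{equation}
Here we used that $|e^{-(\la-1)D_i}|\le1$ on $\Gamma$.

Let $\bar u(t):=\max_{[0,t]}|u|\ge1$. By \eqref{dde}, $|u'|\le5|\la|\bar u+C\rho'$. We integrate this if $D_i\le1$ and use the trivial bound $2\bar u(t)$ otherwise, which gives
\[
|u(t_i)-u(t)|\le5|\la|\bar u(t)\min\{D_i,1\}+C\left(\rho(t)-\rho(t-1)\right).
\]
We also have
\begin{equation}\label{exp}
\left|e^{-(\la-1)D_i}-1\right|\le2|\la|\min\{D_i,1\}.
\end{equation}
Replacing $\xi$ by $\la$ in \eqref{dde} gives \eqref{split} with $|E|\le C|\la|^2\bar u\,(\delta+\rho')$, by \eqref{xi}. Since $B_2'(t)=\delta+\rho'(t)+\rho(t)-\rho(t-1)$, these estimates together show that
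\[
|u'|\le C_1|\la|^2\bar u\,B'
\]
with an absolute $C_1$. Gronwall's inequality yields $\bar u\le e^{C_1|\la|^2B}$. This gives \eqref{lip} and the bound on $E$ on $[0,t_{n+1}]$.\hfill$\blacksquare$\\

\noindent{\bf Claim 2:} After decreasing the absolute constant $\beta$, there is an absolute $C_2$ such that $B(t)\le\beta$ implies $\|x(t)\|\ge3/4$ and $B(t)\le C_2B_2(t)$.\\

\noindent{\bf Proof of claim:} By \eqref{front} with $s=0$ and \eqref{lip}, $|\langle x(t),w_t\rangle-1|\le C\beta$. This gives the first assertion.

For the second, let $t>0$ and $h:=\sqrt{B(t)}\le1$. Distinguishing the cases $D_i(s)\le h$ and $D_i(s)>h$, we see that for $t_i\le s\le t$
\[
B(s)-B(t_i)\le B(s)-B(s-h)+\frac{B(t)}h\min\{D_i(s),1\}.
\]
Consequently
\begin{equation}\label{delay}
\int_0^t\sum_i\pi_i(s)\left(B(s)-B(t_i)\right)ds\le hB(t)+\frac{B(t)B_1(t)}h\le2B(t)^{3/2}.
\end{equation}
We now integrate \eqref{split} over $[0,t]$. In the first sum we replace $u(t_i)$ by $1$. By \eqref{lip} and \eqref{exp}, this causes an error of at most $C|\la|^4e^{|\la|^2/4}B(t)^2$. The second sum is estimated by \eqref{lip} and \eqref{delay}. The result is
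\[
\left|u(t)-1-\int_0^t\sum_i\pi_i\,\la\left(e^{-(\la-1)D_i}-1\right)\right|\le C|\la|^4e^{|\la|^2/4}\left(B(t)^{3/2}+B_2(t)\right).
\]
Integration against $\sigma$, with \eqref{sigma} and \eqref{moments}, gives
\[
1\ge\langle x(t),w_t\rangle=\int_\Gamma u(t)\,d\sigma\ge1+c_0B_1(t)-C\left(B(t)^{3/2}+B_2(t)\right).
\]
Hence $c_0B(t)\le C\sqrt\beta\,B(t)+(C+c_0)B_2(t)$. For small $\beta$ this proves the claim.\hfill$\blacksquare$\\

\noindent Now fix $M:=\max\{1,M_0,4C_2/\beta\}$ and let $\|x_k\|\le1/2$. By Claim 2, $B(t_k)>\beta$. So there is a $t^*<t_k$ with $B(t^*)=\beta$. Claim 2 and \eqref{B2} give $\beta\le C_2\delta t^*+\beta/2$, i.e.
\[
t^*\ge\frac\beta{2C_2\delta}.
\]
The points $t_n$ divide $[0,t^*]$ into at most $k$ intervals, of lengths $\Delta_n$ say. On the interval beginning at $t_n$ we have $D_i(t)\ge t-t_n$. Therefore
\[
\sum_n\int_0^{\Delta_n}\min\{s,1\}\,ds\le B_1(t^*)\le\beta<\tfrac12.
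\]
So all $\Delta_n<1$ and $\sum_n\Delta_n^2\le2\beta$. By the Cauchy-Schwarz inequality $(t^*)^2\le2\beta k$, and thus $k\ge\beta/(8C_2^2\delta^2)$.
\end{proof}

This one family of maps suffices for all moduli. Recall the function $N$ from \eqref{N}.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for all $\kappa,b$ as in Definition~\ref{class}, the rate on $\cR(\kappa,b)$ of every Fej\'er monotone method $\cM$ satisfies
\[
\Psi_\cM(\eps)\ge c\,N(4\eps)\qquad(0<\eps\le b/2).
\]
\end{theorem}

\begin{proof}
Take $M$ from Proposition~\ref{slow}, so that $c_M$ in Proposition~\ref{regular} is absolute. Put $N:=N(4\eps)$ and $\delta:=c_M^{-1}N^{-1/2}$. If $\delta>1/4$, then $N\le C$. It then suffices to note that $\Psi_\cM(\eps)\ge1$, as the zero map with $\|x_0\|=2\eps$ shows.

So let $\delta\le1/4$, and put $T_\eps x:=2\eps\,T(x/(2\eps))$ and $x_0:=2\eps w$. Then $\Fix T_\eps=\{0\}$. Let $t:=\|x\|\in(0,4\eps]$. By \eqref{N}, $\kappa(t)\ge N^{3/4}$ or $\kappa(t)\ge N^{1/2}(4\eps/t)^2$. In both cases Proposition~\ref{regular} gives
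\[
\|x-T_\eps x\|\ge c_M\,t\max\left\{\delta^{3/2},\ \delta\left(\frac t{2\eps}\right)^2\right\}\ge\frac t{\kappa(t)}.
\]
For $t\ge4\eps$ we have $\|x-T_\eps x\|\ge t/2\ge t/\kappa(t)$. Hence $(T_\eps,x_0)\in\cR(\kappa,b)$.

A rescaled Fej\'er monotone method is again Fej\'er monotone. So, by Proposition~\ref{slow}, $\|x_k\|\le\eps$ implies $k\ge c\,\delta^{-2}=c\,c_M^2N$.
\end{proof}

\section{An upper bound for Fej\'er monotone methods}

Our method runs the Krasnoselski-Mann iteration and from time to time projects onto the polyhedron \eqref{K}. The point is that, under regularity, an orbit which makes little progress has to move away from this polyhedron.

Let $(T,x_0)\in\cR(\kappa,b)$, with $z$ as in Definition~\ref{class}. Fix $t>0$ and put $L:=\lceil6000\,\kappa(t)\rceil$. We use the regularity only in the form
\begin{equation}\label{eb}
d(y)\le t+\kappa(t)\|y-Ty\|\qquad(y\in\overline B(z,b)).
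\end{equation}
For $y_0\in\overline B(z,b)$ let
\[
y_{i+1}:=\tfrac12(y_i+Ty_i),\qquad K_n:=K(y_0,\ldots,y_n)\supseteq F.
\]
As $\frac12(Id+T)$ is nonexpansive, $\|y_{i+h}-y_{k+h}\|\le\|y_i-y_k\|$ for all $h\in\N$. By the parallelogram law,
\begin{equation}\label{km}
\|y_{i+1}-p\|^2\le\|y_i-p\|^2-\|y_{i+1}-y_i\|^2\qquad(p\in K_n,\ i\le n).
\end{equation}
From the orbit one can compute, for $j\ge2$,
\[
u:=\frac1{L^2}\sum_{i,k=0}^{L-1}y_{i+k},\qquad e_i:=y_i-u,\qquad m_j:=\frac1L\max_I\Big\|\sum_{i\in I}e_i\Big\|,
\]
where $I$ ranges over the intervals of at most $L$ integers in $[0,jL)$.

\begin{proposition}\label{orbit}
Let $j\ge4$, $n^*:=(j+1)L$ and $r>0$. Assume that
\[
d(y_0)^2-d(y_{n^*})^2\le r^2\qquad\text{and}\qquad\dist(y_n,K_n)\le r\quad(1\le n\le n^*).
\]
Then, with $\mu:=r+t+m_{j+1}$,
\begin{enumerate}
\item[$(i)$] $m_j\le120(r+t)+\frac14m_{j+1}$;
\item[$(ii)$] $d(y_0)\le22\mu$ or $d(y_0)^3\le1920\,r\sqrt L\,\mu^2$.
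\end{enumerate}
\end{proposition}

\begin{proof}
After a translation of $X$ we have $P_Fy_0=0$. Write $d:=\|y_0\|$, $m:=m_{j+1}$, $\kappa:=\kappa(t)$ and
\[
\vartheta:=\kappa/L\le1/6000,\qquad\rho:=6(r+t)+32\vartheta m.
\]
The norms $\|y_i\|$ are nonincreasing, and
\begin{equation}\label{norms}
d^2-r^2\le\|y_i\|^2\le d^2\qquad(i\le n^*).
\end{equation}
Besides $u$ we use the average
\[
u^*:=\frac1{2L^2}\sum_{i=0}^{2L-1}\sum_{k=0}^{L-1}y_{(j-2)L+i+k}.
\]
Its weights are supported in $[(j-2)L,n^*)$. They increase to $1/(2L)$, have this value on $[(j-1)L,jL)$, and then decrease.\\

\noindent{\bf Claim 1:} $\|u\|\le\rho-r$ and $\|u^*\|\le\rho-r$.\\

\noindent{\bf Proof of claim:} We average the monotonicity inequality for $R:=Id-T$, as in the usual proofs of nonlinear ergodic theorems. Let $\bar y=\sum_i\pi_iy_i$ be $u$ or $u^*$, so that $\pi_i\le1/L$. Since $Ry_i=2(e_i-e_{i+1})$, the sum $\sum_i\pi_iRy_i$ telescopes to $2/L^2$ or $1/L^2$ times the difference of two sums of $L$ consecutive $e_i$. Hence $\|\sum_i\pi_iRy_i\|\le4m/L$. By \eqref{km},
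\[
\langle Ry_i,y_i\rangle=\|y_i\|^2-\|y_{i+1}\|^2+\|y_i-y_{i+1}\|^2\le2\left(\|y_i\|^2-\|y_{i+1}\|^2\right),
\]
and so $\sum_i\pi_i\langle Ry_i,y_i\rangle\le2r^2/L$.

By Banach's fixed point theorem there is a $y$ with $y+\kappa Ry=\bar y$. It satisfies $\|y-p\|\le\|\bar y-p\|$ for all $p\in F$. In particular $y\in\overline B(z,b)$ and $\|y\|\le\|\bar y\|$. From $\sum_i\pi_i\langle Ry_i-Ry,y_i-y\rangle\ge0$ we get
\[
\kappa\|Ry\|^2\le\frac{2r^2+4m\|\bar y\|}L.
\]
By \eqref{eb}, $d(\bar y)\le t+2\kappa\|Ry\|$. Therefore
\[
d(\bar y)^2\le2t^2+16\vartheta r^2+32\vartheta m\|\bar y\|.
\]
On the other hand, for $p:=P_F\bar y$,
\[
d^2-r^2\le\|y_{n^*}-p\|^2\le\sum_i\pi_i\|y_i-p\|^2=\sum_i\pi_i\|y_i\|^2-\|\bar y\|^2+d(\bar y)^2.
\]
Thus $\|\bar y\|^2\le r^2+d(\bar y)^2\le17(r+t)^2+32\vartheta m\|\bar y\|$. This implies $\|\bar y\|\le5(r+t)+32\vartheta m\le\rho-r$.\hfill$\blacksquare$\\

\noindent{\bf Claim 2:} If $2L\le n\le n^*$ and $v=\sum_{k=2L}^n\alpha_ke_k$ with $\alpha_k\ge0$, then
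\[
\langle v,e_n\rangle\ge-r^2\sum_k\alpha_k-\rho\|v\|.
\]

\noindent{\bf Proof of claim:} Let $q:=P_{K_n}y_n$. For $i\le k\le n$ we have $\|y_k-q\|\le\|y_i-q\|$ by \eqref{km}, and so $\langle y_k-y_i,q\rangle\ge-r^2$ by \eqref{norms}. Averaging over $i$ with the weights of $u$ gives $\langle e_k,q\rangle\ge-r^2$ for $2L\le k\le n$. It remains to note that $\|e_n-q\|\le r+\|u\|\le\rho$.\hfill$\blacksquare$\\

\noindent{\bf Proof of $(i)$:} Let $I$ be an interval at which $m_j$ is attained. Let $I':=I+h$, $h\ge0$, be its translate which ends at $jL-1$, and put $\Sigma:=\sum_{i\in I'}e_i$. For $i,k\in I$, nonexpansiveness and \eqref{norms} give $\langle y_i,y_k\rangle\le\langle y_{i+h},y_{k+h}\rangle+r^2$. So $\|\sum_Iy_i\|\le\|\sum_{I'}y_i\|+Lr$, and by Claim 1
\[
Lm_j\le\|\Sigma\|+2L\rho.
\]
Write $2L(u^*-u)=\Sigma_-+\Sigma+\Sigma_+$, where $\Sigma_-$ and $\Sigma_+$ collect the multiples of the $e_i$ with $i$ before and after $I'$. All these indices are at least $2L$, and the coefficients add up to $2L$. The coefficients in $\Sigma_-$ lie in $[0,1]$ and are monotone on an interval of at most $2L$ integers. So $\|\Sigma_-\|\le2Lm$ by summation by parts. Also $\|\Sigma\|\le Lm$.

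By Claim 2, both $\langle\Sigma_-,\Sigma\rangle$ and $\langle\Sigma,\Sigma_+\rangle$ are at least $-2L^2(r^2+\rho m)$. With Claim 1 we obtain
\[
\|\Sigma\|^2\le2L\langle\Sigma,u^*-u\rangle+4L^2(r^2+\rho m)\le L^2\left(4r^2+8\rho m\right).
\]
As $\sqrt{8\rho m}\le16\rho+m/8$ and $r\le\rho$, it follows that
\[
m_j\le20\rho+\frac m8\le120(r+t)+\frac m4.
\]

\noindent{\bf Proof of $(ii)$:} We have $\rho\le6\mu$, and so we may assume that $d\ge2\rho$. Then $\|e_i\|\ge d-r-\|u\|\ge d/2$ for $i\le n^*$. The step lengths are nonincreasing, so \eqref{km} and \eqref{norms} give $\|y_{i+1}-y_i\|\le r/\sqrt L$ for $i\ge L$. Put
\[
\tau:=\min\left\{L,\left\lceil\frac{d\sqrt L}{4r}\right\rceil\right\},\qquad k:=\lfloor L/\tau\rfloor,
\]
so that $L/2\le k\tau\le L$. Let $\Sigma_1,\ldots,\Sigma_k$ be the sums of the $e_i$ over $k$ consecutive intervals of $\tau$ integers, the first of which begins at $2L$. Within one interval the $e_i$ differ by at most $(\tau-1)r/\sqrt L\le d/4$. Hence $\|\Sigma_l\|\ge\tau d/4$. By Claim 2,
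\[
L^2m^2\ge\Big\|\sum_l\Sigma_l\Big\|^2=\sum_l\|\Sigma_l\|^2+2\sum_l\langle\Sigma_1+\dots+\Sigma_{l-1},\Sigma_l\rangle
\ge\frac{L\tau d^2}{32}-2L^2(r^2+\rho m).
\]
Thus $\tau d^2\le480L\mu^2$. If $\tau=L$, this gives $d\le22\mu$. Otherwise it gives $d^3\le1920\,r\sqrt L\,\mu^2$.
\end{proof}

\begin{theorem}\label{upper}
There are absolute constants $c_1,C>0$ such that, for all $\kappa,b$ as in Definition~\ref{class}, there is a Fej\'er monotone method $\cM$, depending on $\kappa$ and $b$, whose rate on $\cR(\kappa,b)$ satisfies
\[
\Psi_\cM(2^{-k}b)\le C\sum_{s=0}^{k-1}N(c_12^{-s}b)\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
Let $c_1\in(0,1)$ be small, as specified below. The method works in stages $s=0,1,\ldots$. For stage $s$ put $D:=2^{-s}b$. Choose a $t\le c_1D$ which realizes the infimum $N(c_1D)$ up to a factor $2$, and put
\[
L:=\lceil6000\,\kappa(t)\rceil,\qquad r:=c_1\min\left\{DL^{-1/6},\ D^3t^{-2}L^{-1/2}\right\},\qquad r_j:=2^jr.
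\]
A \emph{round} starts from the current iterate $y_0$ and generates $y_1,y_2,\ldots$ as above. It stops at the first $n\ge1$ for which, with $j:=\lceil n/L\rceil$,
\begin{enumerate}
\item[(a)] $\dist(y_n,K_n)>r_j$, or
\item[(b)] $n=jL$, $j\ge5$ and $m_j\le480(r_j+t)$.
\end{enumerate}
It then makes one more step, to $y^+:=P_{K_n}y_n$. Every round stops, because $(m_j)$ is bounded. The stage consists of consecutive rounds and is cut off after exactly
\[
\left\lceil\frac{LD^2}{r^2}\right\rceil=\left\lceil c_1^{-2}\max\left\{L^{4/3},(t/D)^4L^2\right\}\right\rceil\le Cc_1^{-2}N(c_1D)
\]
steps. Each step is a Krasnoselski-Mann step or a projection onto a closed convex superset of $F$. So the method is Fej\'er monotone in the sense of Definition~\ref{method}. Now let $(T,x_0)\in\cR(\kappa,b)$. All iterates then lie in $\overline B(z,b)$.\\

\noindent{\bf Claim:} If a round with $d(y_0)>D/2$ stops at $n$, and $j=\lceil n/L\rceil$, then $d(y_0)^2-d(y^+)^2\ge r_j^2$.\\

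\noindent{\bf Proof of claim:} If (a) holds, then $F\subseteq K_n$ gives $d(y^+)^2\le d(y_n)^2-r_j^2$. So let (b) hold and (a) fail, and suppose that the claim is false. Then Proposition~\ref{orbit} applies with $j-1$ and $r_j$ in place of $j$ and $r$.

If $j\ge6$, part $(i)$ gives $m_{j-1}\le240(r_j+t)\le480(r_{j-1}+t)$. The round would then have stopped at $(j-1)L$.

If $j=5$, then $\mu\le481(32r+t)$, and part $(ii)$ gives
\[
D\le C(r+t)\qquad\text{or}\qquad D^3\le Cr\sqrt L\,(r+t)^2,
\]
with $C$ independent of $c_1$. But $r+t\le2c_1D$ and $r\sqrt L(r+t)^2\le2(c_1^3+c_1)D^3$. So both are impossible for a sufficiently small absolute $c_1$.\hfill$\blacksquare$\\

\noindent Such a round has at most $2jL$ steps, and $r_j^2\ge2jr^2$. So on average it lowers $d^2$ by at least $r^2/L$ per step. Suppose that the stage begins with $d\le D$. Even without the cut-off, all the rounds which begin with $d>D/2$ together have at most $LD^2/r^2$ steps. So the stage ends with $d\le D/2$. The theorem follows by induction on $s$.
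\end{proof}

\begin{remark}\rm
The function $N$ is nonincreasing. So, for every $\kappa$, Theorems~\ref{lower} and~\ref{upper} agree up to an absolute factor in the accuracy and a factor $O(\log(b/\eps))$ in the number of steps. If $N(\eps)$ has the order of a positive power of $1/\eps$, they agree up to a constant factor.
\end{remark}

\section{Locally $S$-relativized Fej\'er monotone methods}

By \cite[Definition~3.1]{KP}, taken with $G=H=Id$, a sequence $(x_n)$ is uniformly locally $S$-relativized Fej\'er monotone w.r.t.\ $F$ with modulus $\rho:\N\to\N$ if for all $p\in F$ and $r,n\in\N$
\[
\|x_n-p\|<\frac1{\rho(r)+1}\wedge S(n,\rho(r))\ \to\ \forall l\in\N\left(\|x_{n+l}-p\|\le\|x_n-p\|+\frac1{r+1}\right).
\]
For this notion the role of $N$ is taken by $\kappa$ itself. The next proposition only puts two known arguments into our setting, namely restarting Halpern's iteration \cite{Dia,PR} and the resisting oracle of \cite{NY,PR}.

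\begin{proposition}\label{relativized}
Let $\kappa,b$ be as in Definition~\ref{class}.
\begin{enumerate}
\item[$(i)$] There are a method $\cM$ and a property $S$ such that every sequence generated by $\cM$ is uniformly locally $S$-relativized Fej\'er monotone w.r.t.\ $F$, with any modulus, and such that on $\cR(\kappa,b)$
\[
\Psi_\cM(2^{-k}b)\le5\sum_{s=1}^k\kappa(2^{-s}b).
\]
\item[$(ii)$] Every method has $\Psi_\cM(\eps)\ge\kappa(8\eps)/2$ on $\cR(\kappa,b)$ for $0<\eps\le b/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ In stage $s=0,1,\ldots$ put $D:=2^{-s}b$. Starting from the current iterate $y_0$, make $\lceil4\kappa(D/2)\rceil$ steps of
\[
y_{i+1}:=\frac1{i+2}\,y_0+\frac{i+1}{i+2}\,Ty_i.
\]
By induction, $\|y_i-p\|\le\|y_0-p\|$ for $p\in F$. Let $S(n,k)$ say that a stage begins at $n$. Then $S(n,k)$ implies $\|x_{n+l}-p\|\le\|x_n-p\|$ for all $l\in\N$ and $p\in F$.

Lieder \cite{Lieder} proved that $\|y_i-Ty_i\|\le2\|y_0-p\|/(i+1)$ for all $p\in F$. So if $d(y_0)\le D$, the stage ends with a residual smaller than $(D/2)/\kappa(D/2)$, and hence with $d<D/2$.

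$(ii)$ Let $q:=1-1/\kappa(8\eps)$, $a:=2\eps\sqrt{1-q^2}$ and $x_0:=0$. Let $P$ be the projection onto $\overline B(0,2\eps)$. For an orthonormal sequence $(e_j)$ put
\[
Tx:=ae_0+q\sum_j\langle Px,e_j\rangle e_{j+1}.
\]
This is a $q$-contraction with fixed point $p=a\sum_jq^je_j$, and $\|p\|=2\eps$. So $\|x-Tx\|\ge d(x)/\kappa(8\eps)$ for all $x$. As $\|Tx-p\|\le4\eps$, also $\|x-Tx\|\ge d(x)/2$ if $d(x)\ge8\eps$. Hence $(T,x_0)\in\cR(\kappa,b)$.

We choose $e_n$ during the run, orthogonal to $x_0,\ldots,x_n$ and to $e_0,\ldots,e_{n-1}$. This is consistent, because $Tx_n$ then depends on $e_0,\ldots,e_n$ only. We get $\|x_n-p\|\ge2\eps q^n>\eps$ for $n<\kappa(8\eps)/2$.
\end{proof}

\begin{application}\label{holder}\rm
Let $\gamma>1$, $a\ge2b^{\gamma-1}$ and $\kappa(t):=\max\{2,at^{1-\gamma}\}$. Then $\cR(\kappa,b)$ is defined by the error bound $d(x)^\gamma\le a\|x-Tx\|$ on $\overline B(z,b)$. We let $\eps\to0$ and allow implied constants to depend on $a,b,\gamma$. Up to such constants, the two terms in \eqref{N} are
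\[
t^{-4(\gamma-1)/3}\qquad\text{and}\qquad\eps^{-4}t^{6-2\gamma}.
\]
For $\gamma\ge3$ both are nonincreasing in $t$, and the best choice is $t=\eps$. For $\gamma<3$ the second one increases, and the two meet at $t=\eps^{6/(7-\gamma)}\le\eps$. Hence $N(\eps)\asymp\eps^{-e(\gamma)}$, where
\[
e(\gamma):=\begin{cases}\dfrac{8(\gamma-1)}{7-\gamma}&\text{if }1<\gamma\le3,\\[3mm]2(\gamma-1)&\text{if }\gamma\ge3.\end{cases}
\]
The sum in Theorem~\ref{upper} is therefore dominated by a geometric one. So \emph{every Fej\'er monotone method has a rate of order at least $\eps^{-e(\gamma)}$ on this class, and one such method attains this order}. By Proposition~\ref{relativized}, the optimal order for relativized Fej\'er monotone methods is $\eps^{-(\gamma-1)}$, the same as for arbitrary methods. We have $e(\gamma)>\gamma-1$ for all $\gamma>1$.

It remains to justify the first row of the table in the introduction. With parameter $1/2$ the Krasnoselski-Mann iteration satisfies
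\[
d(x_{n+1})^2\le d(x_n)^2-\frac{d(x_n)^{2\gamma}}{4a^2}
\]
by \eqref{km}, which gives the known rate $O(\eps^{-2(\gamma-1)})$. Conversely, identify $X$ with complex $\ell^2$. Let $T:=e^{i\phi}P$, with $P$ as in the previous proof and $|1-e^{i\phi}|=1/\kappa(4\eps)$, and let $\|x_0\|=2\eps$. This pair lies in $\cR(\kappa,b)$. A step with any parameter in $[0,1]$ multiplies $\|x_n\|^2$ by at least $1-1/(4\kappa(4\eps)^2)$. So at least $3\kappa(4\eps)^2\asymp\eps^{-2(\gamma-1)}$ steps are needed.

Thus the Krasnoselski-Mann iteration has the optimal order among Fej\'er monotone methods if and only if $\gamma\ge3$. For a quadratic error bound, for instance, the three exponents are $2$, $8/5$ and $1$.
\end{application}

\begin{remark}\rm
Theorem~\ref{lower} concerns ordinary Fej\'er monotonicity of the sequence of all evaluation points. Through Proposition~\ref{farkas} it uses this property for all nonexpansive maps, and not only for those in $\cR(\kappa,b)$. It makes no claim about methods with further trial points, about $(G,H)$-Fej\'er monotonicity for other $G,H$, or about spaces of a fixed finite dimension.
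\end{remark}

\end{document}
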